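# Exact Inference in Clustering Without the Trellis

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference over all clusterings of $N$ elements has so far required either exponential memory or $3^N$ time. The cluster trellis of Greenberg et al. uses both. Fast subset convolution reduces the time to $2^N$ but keeps a table of size $2^N$, and inclusion–exclusion removes the table but takes time $3^N$. We give a deterministic algorithm that computes the partition function and marginals exactly, for arbitrary cluster energies, in **polynomial space and time $O(2.848^N)$**. The same resources suffice to draw exact samples and, for polynomially bounded integer scores, to find the MAP clustering. The algorithm uses a two-sided form of inclusion–exclusion whose sides are chosen adaptively. It improves the known time–space tradeoff for every memory budget $2^{cN}$ with $c<1$. We also show that $2^N$ time is impossible without exponential memory in a general model of real computation, where time multiplied by space must be $\Omega(2.598^N)$. As consequences of the algorithm, we improve the $3^N$ polynomial-space bound for the Tutte polynomial, and we count solutions of $a+b=c$ in a subset of $\{0,\dots,n-1\}$ in time $O(n^{1.953})$ and polylogarithmic space.

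## 1 Introduction

Dynamic programming pays for its speed with memory. In a hidden Markov model the price is low, since the forward algorithm computes the likelihood while keeping a single column of its trellis. Exact inference is fast and compact at the same time.

In clustering the price is much higher. Greenberg et al. [11] represent a distribution over clusterings by a *cluster trellis*, which has a vertex for each nonempty subset of the $N$ data points. Their dynamic programs compute the partition function, marginals and MAP clustering in time $O(3^N)$, and they apply to any cluster energy that can be evaluated. Fast subset convolution [5, 16] computes the partition function in time $O^*(2^N)$, where $O^*$ hides polynomial factors. Both methods store about $2^N$ numbers, although the model itself is usually a short program together with the data.

One can therefore ask how much of the trellis has to exist. Björklund, Husfeldt and Koivisto [8] showed that polynomial space suffices if one spends time $O^*(3^N)$. With Kaski [6], they obtained time $O^*(2^s3^{N-s})$ in space $O^*(2^s)$. To our knowledge, neither bound has been improved for general energies. Even when only clusterings into three equal parts have positive energy, these polynomial-space methods are no faster than listing all such clusterings.

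In this paper we replace the base 3 by
$$\rho=2^{1/3}+2^{2/3}=2.8473\ldots$$
in both bounds (Theorems 1–3). We complement this with a lower bound for programs that compute with real numbers (Theorem 4). In that model, the best base achievable in polynomial space lies strictly between 2 and 3.

| Method | Time | Space |
|---|---|---|
| Cluster trellis [11] | $3^N$ | $2^N$ |
| Fast subset convolution [5, 8] | $2^N$ | $2^N$ |
| Inclusion–exclusion [8] | $3^N$ | polynomial |
| Split transform [6] | $2^s3^{N-s}$ | $2^s$ |
| **Theorem 2** | $\rho^N$ | polynomial |
| **Theorem 3** | $2^s\rho^{N-s}$ | $2^s$ |

Table 1: Computing the partition function for arbitrary energies. Polynomial factors are omitted, as is a factor $2^{o(N)}$ in the last two running times.

Ordinary inclusion–exclusion runs over the subsets $S$ of the data and sums the energies of all clusters inside $S$. It is slow because a large $S$ is expensive for all clusters at once. We use an identity that confines some clusters to $S$ and the others to its complement, so that a term which is expensive for one group is cheap for the other. We apply it to one small block of elements at a time, regrouping the clusters after each block according to a potential function. Once a single cluster has become much more expensive than the rest, we factor it out of the remaining sums. The constant $\rho$ arises because the potential can always be divided between the two groups in a ratio no worse than one to two.

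Choosing among decompositions adaptively is known as rebalancing in the study of depth-two linear circuits [1, 2, 14], and our algorithm is indebted to that idea. Section 6 discusses this and other earlier work. Short proofs appear with their statements, and the longer ones are in the Appendix.

## 2 Inference with Limited Memory

We use the probability model of [11].

**Definition 1.** *(Energy Based Clustering) Let $\mathcal D=\{x_1,\dots,x_N\}$, and let every nonempty $C\subseteq\mathcal D$ have an energy $\mathcal E(C)\ge0$. A clustering of $X\subseteq\mathcal D$ is a partition $\mathcal C$ of $X$ into nonempty sets, and its energy is $\mathcal E(\mathcal C)=\prod_{C\in\mathcal C}\mathcal E(C)$. The partition function $Z(X)$ is the total energy of the clusterings of $X$, with $Z(\emptyset)=1$. If $Z(\mathcal D)>0$, a clustering of $\mathcal D$ has probability $\mathcal E(\mathcal C)/Z(\mathcal D)$.*

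Energies are obtained from a black box, and an energy that is not stored must be requested again. We assume nothing about their structure. In particular they may vanish outside an arbitrary family of clusters.

When counting bit operations, we take the energies to be integers of $\mathrm{poly}(N)$ bits. This covers fixed-point energies with $b$ fractional bits, because multiplying each $\mathcal E(C)$ by $2^{b|C|}$ multiplies the energy of every clustering by $2^{bN}$.

Our algorithm treats different clusters differently, so we give them labels. We write $[k]=\{1,\dots,k\}$, and $\sqcup$ for a union of pairwise disjoint, possibly empty sets.

**Definition 2.** *(Partition Sum) Let $R$ be a commutative ring containing $\mathbb Q$, let $k\ge2$, and let $f_1,\dots,f_k:2^{\mathcal D}\to R$. Their partition sum is*
$$\langle f_1,\dots,f_k\rangle=\sum_{C_1\sqcup\dots\sqcup C_k=\mathcal D}\ \prod_{j=1}^k f_j(C_j).$$
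*The indices $j\in[k]$ are called labels.*

**Fact 1.** *For $N\ge2$, $Z(\mathcal D)$ is a partition sum with $N$ labels.*

*Proof.* Let $f_j(\emptyset)=1$. For nonempty $C$, let $f_j(C)=\mathcal E(C)$ if $x_j$ is the element of $C$ with the smallest index, and $f_j(C)=0$ otherwise. Each clustering is then counted once, with every cluster labeled by its first element. $\square$

## 3 The Two-Sided Recursion

We replace the trellis by a recursion tree that is traversed depth first and never stored. The tree is generated by one identity.

For an integer $m\ge0$, let $c_{m,1},\dots,c_{m,km+1}$ be the rational numbers satisfying
$$\sum_{a=1}^{km+1}c_{m,a}\,a^d=\mathbf 1[d=m]\qquad(0\le d\le km).$$
Explicitly, $c_{m,a}$ is the coefficient of $t^m$ in the Lagrange polynomial $\prod_{a'\ne a}(t-a')/(a-a')$, where $a'$ ranges over $[km+1]$.

Fix a set $X$ of elements and a set $J\subseteq[k]$ of labels. For $S\subseteq X$, define the *side* $S^j$ and the *sign* $\sigma_j$ of label $j$ by
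$$(S^j,\sigma_j)=\begin{cases}(S,\,+1)&j\in J,\\ (X\setminus S,\,-1)&j\notin J.\end{cases}$$

**Fact 2.** *Let $|X|=m$. For every $J\subseteq[k]$ and all $A_1,\dots,A_k\subseteq X$,*
$$\mathbf 1[A_1\sqcup\dots\sqcup A_k=X]=\sum_{a=1}^{km+1}\sum_{S\subseteq X}c_{m,a}(-1)^{|X\setminus S|}\prod_{j=1}^k(\sigma_ja)^{|A_j|}\,\mathbf 1[A_j\subseteq S^j].$$

*Proof.* The right side is a sum over $a$ multiplied by a sum over $S$. The sum over $a$ equals $\mathbf 1[\sum_j|A_j|=m]$.

The sum over $S$ factors over the elements of $X$. Let $I_x=\{j:x\in A_j\}$. Placing $x$ in $S$ requires $I_x\subseteq J$ and contributes $1$. Placing $x$ outside $S$ requires $I_x\cap J=\emptyset$ and contributes $-(-1)^{|I_x|}$. So the sum over $S$ is
$$\prod_{x\in X}\Big(\mathbf 1[I_x\subseteq J]-(-1)^{|I_x|}\,\mathbf 1[I_x\cap J=\emptyset]\Big).$$
A factor is $0$ when $I_x=\emptyset$ and is $1$ when $|I_x|=1$. If no $I_x$ is empty and $\sum_x|I_x|=\sum_j|A_j|=m$, then every $I_x$ is a singleton. Hence the right side is $1$ when the $A_j$ partition $X$, and $0$ otherwise. $\square$

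The choice $J=[k]$ gives ordinary inclusion–exclusion. The nodes of our tree record the effect of applying Fact 2, with varying $J$, to part of the dataset.

**Definition 3.** *(State) A state $(U,\theta)$ consists of a set $U\subseteq\mathcal D$ of open elements and functions $\theta_j:\mathcal D\setminus U\to\mathbb Z$ for $j\in[k]$. The load of label $j$ is $w_j=|\operatorname{supp}\theta_j|$. For $B\subseteq U$, let*
$$F_j(B)=\sum_{A\subseteq\operatorname{supp}\theta_j}f_j(A\cup B)\prod_{x\in A}\theta_j(x).$$
*The value of the state is*
$$V(U,\theta)=\sum_{B_1\sqcup\dots\sqcup B_k=U}\ \prod_{j=1}^kF_j(B_j).$$

The root state has $U=\mathcal D$, zero loads and value $\langle f_1,\dots,f_k\rangle$. One evaluation of $F_j$ is a sum of $2^{w_j}$ terms, so the load measures how expensive a label has become. We write $w_{(1)}\ge w_{(2)}$ for the two largest entries of the load vector $w$.

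**Fact 3.** *Let $X\subseteq U$ with $|X|=m$, and let $J\subseteq[k]$. Let $\theta_j^{a,S}$ extend $\theta_j$ by the value $\sigma_ja$ on $S^j$ and by $0$ on $X\setminus S^j$. Then*
$$V(U,\theta)=\sum_{a=1}^{km+1}\sum_{S\subseteq X}c_{m,a}(-1)^{|X\setminus S|}\,V(U\setminus X,\theta^{a,S}).$$
*The child state $(U\setminus X,\theta^{a,S})$ has loads $w_j^S=w_j+|S^j|$.*

*Proof.* Write $B_j=A_j\cup B_j'$ with $A_j\subseteq X$ and $B_j'\subseteq U\setminus X$. The $B_j$ partition $U$ exactly when the $A_j$ partition $X$ and the $B_j'$ partition $U\setminus X$. Replace the condition on the $A_j$ by Fact 2. For fixed $a$, $S$ and $B_1',\dots,B_k'$, the sums over the $A_j$ separate. The $j$th of them is $\sum_{A_j\subseteq S^j}(\sigma_ja)^{|A_j|}F_j(A_j\cup B_j')$, which is the child's function $F_j$ evaluated at $B_j'$. $\square$

Fact 3 is exact for each state individually. We are therefore free to choose a different $J$ at every node.

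### 3.1 Evaluating a State Directly

A *step* is a ring operation, an evaluation of some $f_j$, or a bit operation. At the leaves of the tree we use a procedure that evaluates the heaviest label much less often than the others.

**Fact 4.** *The value of a state with $r$ open elements can be computed in*
$$\big(2^{r}\,2^{w_{(1)}}+4^{r}\,2^{w_{(2)}}\big)\,\mathrm{poly}(k,N)$$
*steps while storing $O(1)$ ring elements, provided the entries of $\theta$ have $\mathrm{poly}(k,N)$ bits.*

*Proof.* Let $h$ be a label of largest load. For $Y\subseteq U$, let $W(Y)$ be the sum of $\prod_{j\ne h}F_j(B_j)$ over all partitions of $Y$ among the labels other than $h$. Then
$$V(U,\theta)=\sum_{B\subseteq U}F_h(B)\,W(U\setminus B).\tag{1}$$
Fact 2 with $X=Y$, $J=[k]$ and $A_h=\emptyset$ gives
$$W(Y)=\sum_{a=1}^{k|Y|+1}\sum_{S\subseteq Y}c_{|Y|,a}(-1)^{|Y\setminus S|}\prod_{j\ne h}\ \sum_{A\subseteq S}a^{|A|}F_j(A).\tag{2}$$
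Evaluate (1) and (2) by nested loops. The function $F_h$ is evaluated $2^r$ times. There are $4^r$ triples $(B,S,A)$ with $A\subseteq S\subseteq U\setminus B$, so each other $F_j$ is evaluated at most $(kN+1)4^r$ times. Each of these other labels has load at most $w_{(2)}$. $\square$

The two terms in Fact 4 coincide when $w_{(1)}-w_{(2)}=r$. Their common value is then
$$2^{(w_{(1)}+w_{(2)})/2}\,(2\sqrt2)^r .$$
Since $2\sqrt2<3$, we should branch until the gap between the two largest loads reaches the number of open elements. Until then we should keep the average of those two loads small.

### 3.2 Choosing the Sides

The two heaviest labels change as the recursion proceeds, so we track a smooth upper bound on their average load. From now on let
$$m=\lceil N^{1/3}\rceil,\qquad q=1+m^{-2},\qquad \gamma=\frac{\ln2}{2\ln q},$$
so that $q^\gamma=\sqrt2$.

**Definition 4.** *(Potential and Shares) For a load vector $w$, let*
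$$G(w)=\sum_{i<j}q^{w_i+w_j},\qquad \Phi(w)=G(w)^\gamma,\qquad \pi_j(w)=\frac1{2G(w)}\sum_{i\ne j}q^{w_i+w_j}.$$
*We call $\Phi$ the potential and $\pi_j$ the share of label $j$. A set $J$ of labels is balanced if $\frac13\le\sum_{j\in J}\pi_j\le\frac23$.*

The shares are rational and can be computed exactly. The potential is used only in the analysis.

**Fact 5.** *For every load vector $w\in\{0,\dots,N\}^k$:*

*(a) $\Phi(w)\ge2^{(w_{(1)}+w_{(2)})/2}$. Also, $\Phi(0)\le k^{2m^2}$.*

*(b) A balanced set exists and can be found in time $\mathrm{poly}(k,N)$.*

*(c) If $J$ is balanced and $|X|=m$, then $\sum_{S\subseteq X}\Phi(w^S)\le2\rho^m\,\Phi(w)$.*

Fact 5 is proved in Appendix A.

### 3.3 Computing the Partition Function

---

**Algorithm 1** `Value`$(U,\theta)$

---

1. Compute the loads $w$.
2. **if** $w_{(1)}-w_{(2)}\ge|U|-m$ **then return** $V(U,\theta)$, computed by (1) and (2).
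3. Let $X$ be the first $m$ elements of $U$, and let $J$ be balanced for $w$.
4. $v\leftarrow0$
5. **for** $a\in[km+1]$ and $S\subseteq X$ **do** $\ v\leftarrow v+c_{m,a}(-1)^{|X\setminus S|}\cdot$ `Value`$(U\setminus X,\theta^{a,S})$
6. **return** $v$

---

The test in line 2 succeeds whenever $|U|\le m$, so the block in line 3 exists.

**Theorem 1.** *Started at the root state, Algorithm 1 computes $\langle f_1,\dots,f_k\rangle$ in*
$$\rho^N\,(kN)^{O(N^{2/3})}$$
*steps, storing $O(N)$ ring elements and $\mathrm{poly}(k,N)$ further bits. If the $f_j$ take $b$-bit integer values, every number it handles has $\mathrm{poly}(k,N,b)$ bits.*

The proof is in Appendix B. For $k\le\mathrm{poly}(N)$ the time is $\rho^N2^{o(N)}$, which gives our main result on inference.

**Theorem 2.** *For arbitrary nonnegative integer energies of $\mathrm{poly}(N)$ bits with $Z(\mathcal D)>0$, each of the following can be obtained in time $O(2.848^N)$ and space $\mathrm{poly}(N)$:*

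*(a) the partition function, and the distribution of the number of clusters;*

*(b) the probability of a given cluster, and the probability that a given set of elements lies in one cluster;*

*(c) an exact sample from the distribution over clusterings;*

*(d) a clustering whose probability is at least $1-\varepsilon$ times the maximum, for $\varepsilon\ge1/\mathrm{poly}(N)$.*

*Within the same bounds one can find a clustering that exactly maximizes $\sum_{C\in\mathcal C}\mathrm{score}(C)$, for any integer scores of magnitude $\mathrm{poly}(N)$. The time in (c) is expected time, and all other algorithms are deterministic.*

For (a), apply Theorem 1 to Fact 1. The total energy of the clusterings with exactly $K\ge2$ clusters is $\langle f,\dots,f\rangle/K!$ with $K$ labels, where $f(\emptyset)=0$ and $f=\mathcal E$ elsewhere. For $K=1$ it is $\mathcal E(\mathcal D)$.

The next two subsections reduce the remaining parts to polynomially many partition functions. Since $\rho<2.848$, all polynomial and subexponential factors are absorbed.

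### 3.4 Computing Marginals

As observed in [11], a cluster $C$ has probability $\mathcal E(C)Z(\mathcal D\setminus C)/Z(\mathcal D)$.

For the probability that a set $X$ lies in one cluster, set $\mathcal E(C)$ to zero whenever $C\cap X\notin\{\emptyset,X\}$. This removes exactly the clusterings that split $X$. Dividing the new partition function by $Z(\mathcal D)$ proves (b).

### 3.5 Sampling and Finding the MAP Clustering

Let $\mathcal P$ be a clustering of $X_i=\{x_1,\dots,x_i\}$, and let $Z[\mathcal P]$ be the total energy of the clusterings of $\mathcal D$ that restrict to $\mathcal P$. This is the partition function of the energies $\mathcal E(C)\,\mathbf 1[C\cap X_i\in\mathcal P\cup\{\emptyset\}]$. It also equals the sum of $Z[\mathcal P']$ over the at most $i+1$ extensions $\mathcal P'$ of $\mathcal P$ to $X_{i+1}$.

To sample, start from the empty clustering and repeatedly choose an extension with probability $Z[\mathcal P']/Z[\mathcal P]$. These probabilities telescope to $\mathcal E(\mathcal C)/Z(\mathcal D)$. Each choice needs a uniform integer below $Z[\mathcal P]$, which rejection sampling supplies in at most two expected trials. This proves (c).

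To maximize, raise all energies to the power $\beta=\lceil N^2/\varepsilon\rceil$, which keeps their length polynomial, and always choose the heaviest extension. The resulting clustering $\mathcal C$ has at least a $1/N!$ fraction of the new partition function. If $\mathcal C^\star$ is a MAP clustering, then $\mathcal E(\mathcal C)^\beta\ge\mathcal E(\mathcal C^\star)^\beta/N!$. Since $N!\le e^{N^2}$, we get $\mathcal E(\mathcal C)\ge e^{-\varepsilon}\mathcal E(\mathcal C^\star)$. This proves (d).

Finally, for integer scores of magnitude at most $L$, use the energies $2^{\mathrm{score}(C)+L|C|}$. A suboptimal clustering has at most half the optimal energy, so (d) with $\varepsilon=1/3$ returns an optimum. This completes the proof of Theorem 2. $\square$

## 4 Trading Space for Time

We next ask what additional memory can buy, and how much of it is necessary.

### 4.1 Using a Small Trellis

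Algorithm 1 works over any commutative ring containing $\mathbb Q$. A table over the subsets of $s$ chosen elements is an element of such a ring, with subset convolution as its multiplication. We can therefore handle those $s$ elements by tables and the other $N-s$ by the recursion.

**Theorem 3.** *For every integer $0\le s\le N$, each task in Theorem 2 can be performed in time $2^s\rho^{N-s}2^{o(N)}$ and space $2^s\,\mathrm{poly}(N)$.*

The proof is in Appendix C. For $s\le cN$ with a constant $c<1$, this is exponentially faster than $2^s3^{N-s}$.

### 4.2 Bounding the Necessary Memory

For the lower bound we treat energies as real numbers.

**Definition 5.** *(Register Program) A register program has $M$ real registers, initially zero, and is given by a finite rooted tree of depth $T$. Each internal node does one of the following:*

- *reads a specified energy $\mathcal E(C)$ into a register;*
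- *sets a register to $\varphi(u,v)$, where $u,v$ are register contents and $\varphi$ is any smooth function on an open subset of $\mathbb R^2$;*
- *branches three ways on the sign of a register.*

*The program computes $Z$ if, for all positive energies, every operation it executes is defined and its first register ends with the value $Z(\mathcal D)$.*

The model allows arbitrary constants, arithmetic, logarithms, exponentials and comparisons. Discrete memory is free, because the position in the tree is not charged. The trellis algorithm and fast subset convolution are register programs. So is Algorithm 1, with $M=O(N)$.

**Theorem 4.** *Every register program that computes $Z$ satisfies*
$$T\cdot M=\Omega\big((27/4)^{N/2}/N\big).$$
*In particular, polynomially many registers force $T=\Omega(2.598^N)$, and time $2^{N+o(N)}$ forces $M=\Omega(1.299^N)$.*

The proof, in Appendix D, follows the method of Nečiporuk [19] and Kalorkoti [15]. We find a small group of energies that the program reads rarely. The second derivatives of $Z$ with respect to this group have many degrees of freedom, and the program can produce only $O(M)$ of them per read.

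Subtraction is also necessary for any improvement on the base 3, however much memory is available.

**Fact 6.** *If $3$ divides $N$, a circuit that computes $Z(\mathcal D)$ from the energies and nonnegative constants by additions and multiplications has $\Omega(3^N/N)$ additions.*

*Proof.* Set to zero the energies of all clusters whose size is not $N/3$. What remains is a multilinear cubic with $N!/(6\,((N/3)!)^3)=\Theta(3^N/N)$ monomials, each determined by any two of its variables. Hence no monomial divides the product of two others. By Schnorr's theorem [20] (see also [13, Section 10]), a monotone circuit for a polynomial with this property and $t$ monomials has at least $t-1$ additions. $\square$

## 5 Case Studies

### 5.1 Correlation Clustering and the Tutte Polynomial

The main example in [11] is correlation clustering, where $\mathcal E(C)=\prod_{\{u,v\}\subseteq C}y_{uv}$ and $y_{uv}$ is an exponentiated affinity. Theorem 2 applies whenever the $y_{uv}$ are fixed-point numbers of polynomial length. It gives an exact MAP clustering when the affinities are integers of polynomial magnitude.

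The closely related Potts model gives a consequence for graph polynomials.

**Fact 7.** *The Tutte polynomial of a graph with $N$ vertices and $\mathrm{poly}(N)$ edges can be computed in time $O(2.848^N)$ and polynomial space.*

*Proof.* Let $E$ be the edge set, and let $e(X)$ count the edges inside $X$. By the Fortuin–Kasteleyn identity (see [6, Section 3]), the partition sum with $k$ labels and $f_j(X)=(1+y)^{e(X)}$ equals $\sum_{F\subseteq E}k^{c(F)}y^{|F|}$. Here $c(F)$ is the number of components of the spanning subgraph with edge set $F$.

Evaluate this polynomial by Theorem 1 at $k=2,\dots,N+2$ and $y=0,\dots,|E|$, and interpolate. The Tutte polynomial follows by a change of variables [6, equation (5)]. $\square$

This improves the $O^*(3^N)$ bound of [6, Theorem 1(b)].

### 5.2 Counting Additive Triples

The case of three labels already has a consequence for a polynomial-time problem. Given read-only arrays $f,g,h$ indexed by $\{0,\dots,n-1\}$ and extended by zero, consider
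$$\sum_{a,b}f(a)\,g(b)\,h(a+b).\tag{3}$$
The fast Fourier transform evaluates (3) in nearly linear time and space. Direct summation uses logarithmic space and quadratic time.

**Fact 8.** *For integer entries of $O(\log n)$ bits, the sum (3) can be computed deterministically in time $O(n^{1.953})$ with $\mathrm{polylog}(n)$ bits of working space.*

*Proof.* Let $N$ be least with $3^N\ge2n$. Take $\mathcal D=\{0,\dots,N-1\}$ and $\nu(A)=\sum_{i\in A}3^i$. By uniqueness of balanced ternary notation, every integer of magnitude at most $(3^N-1)/2$ equals $\nu(A)-\nu(B)$ for exactly one pair of disjoint sets $A,B\subseteq\mathcal D$. So every pair $(a,b)\in\{0,\dots,n-1\}^2$ is uniquely of the form $(t+\nu(A),\,t+\nu(B))$ with $t\in\mathbb Z$ and $A\cap B=\emptyset$. Thus (3) equals
$$\sum_{-3^N<t<n}\ \ \sum_{A\sqcup B\sqcup C=\mathcal D}f(t+\nu(A))\;g(t+\nu(B))\;h(2t+\nu(\mathcal D)-\nu(C)).$$
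This is a sum of $O(n)$ partition sums with three labels. By Theorem 1, it takes space $\mathrm{poly}(N)$ and time $n^{1+\log_3\rho+o(1)}$. Finally, $\log_3\rho<0.9525$. $\square$

## 6 Related Work

Kohonen and Corander [16] applied subset convolution to exact clustering posteriors. Greenberg et al. [11] introduced the cluster trellis, and proposed saving memory by deleting some of its vertices. Deleting vertices changes the distribution, whereas our method leaves it intact.

The closest algorithmic results are the polynomial-space algorithm of [8] and the tradeoff of [6]. Theorem 3 divides the elements in the same way as [6] and substitutes our recursion for ordinary inclusion–exclusion. Better bounds are known when sums of energies over subsets are cheap to compute [8, 17], or when few clusters have nonzero energy [7]. Neither condition holds for general energies.

The recent subexponential algorithms for constraint satisfaction also run in polynomial space [10], and they compute the Tutte polynomial in time subexponential in the number of vertices plus edges [23]. They are superior to Fact 7 on sparse graphs, but their bounds exceed $3^N$ on dense ones. In the black-box setting no subexponential algorithm exists, since $Z$ depends on all $2^N-1$ energies.

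For maximization with large weights, Stoian [22] recently obtained time below $3^N$ for min-sum subset convolution, using the subcubic min-plus product of Alman and Vassilevska Williams [3]. That algorithm uses exponential space. In polynomial space, Meng and Tupker [18] solve weighted set cover with a base slightly below 4. Our exact MAP result requires polynomially bounded scores, so it does not subsume either result.

Several of our ingredients have precedents. Fact 2 is a member of the familiar family of border-rank-two expansions of the W tensor, made exact by interpolation as in Bini [4]. Rebalancing was introduced by Jukna and Sergeev [14] and developed by Alman, Guan and Padaki [1] and by Alman and Li [2]. Those works balance the two layers of a linear circuit, and our stopping rule resembles the switch from soft to hard balancing in [1]. Exponential potentials for online balancing go back at least to Spencer [21]. What is new here is to balance the factors of a partition sum through the choice of $J$, and to combine this with Fact 4 so that the cost depends only on the average of the two largest loads.

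Chan, Itakura, Ma and Yu [9] use a reduction from an additive problem to subset convolution to speed up 3SUM. Fact 8 uses a reduction in the same direction to save space.

## 7 Conclusion

Exact inference over clusterings can be performed exponentially faster than on the cluster trellis while storing only polynomially many numbers. Some price for the missing table is unavoidable: for register programs with polynomial memory, the optimal base lies between $2.598$ and $2.848$.

We have not determined that base, and our lower bound does not apply to algorithms that manipulate the bits of finite-precision energies. Exact MAP inference for unrestricted scores, in polynomial space and with a base below 3, also remains open. Our bounds are asymptotic. The subexponential factor in Theorem 1 would have to be reduced before the algorithm could compete on datasets of the size studied in [11].

# Appendix

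## A Proof of Fact 5

*Proof.* (a) One term of $G(w)$ is $q^{w_{(1)}+w_{(2)}}$, and $q^\gamma=\sqrt2$. This gives the first inequality. Since $\ln(1+x)\ge x/2$ on $[0,1]$, we have $\gamma\le m^2$. Also $1\le G(0)\le k^2$, which gives the second.

(b) Draw an unordered pair $\{i,j\}$ of distinct labels with probability $q^{w_i+w_j}/G(w)$. Then $2\pi_j$ is the probability that the pair contains $j$. So the shares sum to $1$, and each is at most $1/2$.

If some share is at least $1/3$, that label alone forms a balanced set. Otherwise, add labels one at a time until their total share first reaches $1/3$. The total is then less than $2/3$. All numbers involved are rationals of $\mathrm{poly}(k,N)$ bits.

(c) Let $p=\sum_{j\in J}\pi_j$ and fix $S\subseteq X$. For the random pair of part (b), put $\xi=|S^i|+|S^j|$. Then $0\le\xi\le2m$, and
$$\frac{G(w^S)}{G(w)}=\mathbb E\,q^{\xi},\qquad \mathbb E\,\xi=2\sum_j\pi_j|S^j|=2\big(p|S|+(1-p)(m-|S|)\big).$$
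Hoeffding's lemma [12] states that a random variable $\xi$ confined to an interval of length $\ell$ satisfies $\mathbb E\,e^{\lambda\xi}\le e^{\lambda\mathbb E\xi+\lambda^2\ell^2/8}$. Taking $\ell=2m$ and $\lambda=\ln q\le m^{-2}$ gives
$$\mathbb E\,q^\xi\le q^{\,\mathbb E\xi+(m^2\ln q)/2}\le q^{\,\mathbb E\xi+1/2}.$$
Raising this to the power $\gamma$, we obtain
$$\Phi(w^S)\le2^{1/4}\,2^{\,p|S|+(1-p)(m-|S|)}\,\Phi(w).$$
By the binomial theorem,
$$\sum_{S\subseteq X}\Phi(w^S)\le2^{1/4}\,(2^p+2^{1-p})^m\,\Phi(w).$$
The function $2^p+2^{1-p}$ is convex and equals $\rho$ at $p=1/3$ and at $p=2/3$. It is therefore at most $\rho$ when $J$ is balanced. $\square$

## B Proof of Theorem 1

*Proof.* Correctness follows from Facts 3 and 4 by induction on $|U|$. To bound the time, give each node of the recursion tree the *budget* $\Phi(w)\rho^{|U|}$.

*Total budget of the leaves.* An internal node has $km+1$ children for each $S\subseteq X$. These children have loads $w^S$ and $|U|-m$ open elements. By Fact 5(c), the budgets of all the children sum to at most $2(km+1)$ times the budget of their parent. The depth is at most $N/m$. By Fact 5(a), the budgets of the leaves therefore sum to at most
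$$\big(2(km+1)\big)^{N/m}\,k^{2m^2}\rho^N=\rho^N(kN)^{O(N^{2/3})}.\tag{4}$$

*The gap at a leaf.* Consider a leaf with $r$ open elements, and let $\Delta=w_{(1)}-w_{(2)}$. We claim that
$$r-m\le\Delta\le r+m.$$
The first inequality is the test in line 2. The second holds at the root, where $\Delta=0$. Any other leaf has a parent with $r+m$ open elements that failed the test, so the parent's gap is less than $r$. From parent to child, every load increases by an amount in $[0,m]$. The same is then true of $w_{(1)}$ and of $w_{(2)}$. Hence $\Delta<r+m$.

*The cost of a leaf.* Let $\bar w=(w_{(1)}+w_{(2)})/2$. Using the claim,
$$2^{r+w_{(1)}}+2^{2r+w_{(2)}}=2^{\bar w}\big(2^{r+\Delta/2}+2^{2r-\Delta/2}\big)\le2^{1+m/2}\,2^{\bar w}\,(2\sqrt2)^r\le2^{1+m/2}\,\Phi(w)\rho^r.$$
The last inequality uses Fact 5(a) and $2\sqrt2\le\rho$. By Fact 4, a leaf costs at most $2^{m/2}\,\mathrm{poly}(k,N)$ times its budget.

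Every internal node has at least two children, so the tree has fewer edges than twice its number of leaves. Each leaf has budget at least $1$, and the work outside the leaves is polynomial per edge. Together with (4), this proves the bound on steps.

*Space.* Each level of the recursion stores a state, the set $J$, its loop counters and one accumulator. The entries of $\theta$ are integers of magnitude at most $km+1$. The constants $c_{n,a}$ with $n\le N$ are recomputed when needed, in polynomial time. A leaf uses $O(1)$ further ring elements.

*Bit length.* Suppose the $f_j$ are integer valued with $|f_j|\le2^b$. By their definitions, all values of $F_j$, $W$ and $V$ are integers. They satisfy $|F_j|\le H$ and $|W|,|V|\le k^NH^k$, where $H=2^b(km+2)^N$. The innermost sums in (2) are integers of magnitude at most $(kN+2)^NH$.

By the Lagrange formula, each $c_{n,a}$ has polynomial length and a denominator dividing $(kN)!$. Every accumulator thus adds at most $(kN+1)2^N$ terms of polynomial length, all with denominators dividing $(kN)!$. So all partial sums have $\mathrm{poly}(k,N,b)$ bits. $\square$

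## C Proof of Theorem 3

*Proof.* By Section 3, it suffices to compute partition sums with $k\le N$ labels and integer values of polynomial length. Write $\mathcal D=\mathcal D_1\sqcup\mathcal D_2$ with $|\mathcal D_1|=s$, and let
$$R=\mathbb Q[z_x:x\in\mathcal D_1]\big/(z_x^2:x\in\mathcal D_1).$$
The monomials $z^A=\prod_{x\in A}z_x$ form a basis of $R$. Multiplication in this basis is subset convolution, which takes $2^s\,\mathrm{poly}(s)$ arithmetic operations and storage [5].

Define $g_j:2^{\mathcal D_2}\to R$ by
$$g_j(B)=\sum_{A\subseteq\mathcal D_1}f_j(A\cup B)\,z^A.$$
A product $z^{A_1}\cdots z^{A_k}$ equals $z^{\mathcal D_1}$ exactly when the $A_j$ partition $\mathcal D_1$. Hence $\langle f_1,\dots,f_k\rangle$ is the coefficient of $z^{\mathcal D_1}$ in the partition sum $\langle g_1,\dots,g_k\rangle$ over $\mathcal D_2$.

If $\mathcal D_2$ is empty, this sum is a single product. Otherwise apply Theorem 1 over $R$. It takes $\rho^{N-s}2^{o(N)}$ steps and stores $O(N)$ elements of $R$. Each step, including an evaluation of $g_j$, costs $2^s\,\mathrm{poly}(N)$ operations on rationals.

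The estimates on bit length in Appendix B remain valid when absolute values are replaced by the $\ell_1$ norm of the coefficient vector. This norm is submultiplicative, and it is at most $2^{s+b}$ on $g_j(B)$ when $|f_j|\le2^b$. So all coefficients have polynomial length. $\square$

## D Proof of Theorem 4

We first bound the number of degrees of freedom in the second derivatives of a program.

**Fact 9.** *Suppose a program without branches uses $M$ registers and computes a function $F$ on an open set $\Omega$ of inputs. Let $y$ be a subvector of the input whose entries are read $\tau$ times in total. Then the map that sends an input in $\Omega$ to the Hessian $\nabla_y^2F$ at that input has a Jacobian of rank at most $12\tau M$ everywhere.*

*Proof.* If $\tau<M$, the program reads at most $\tau$ entries of $y$. At most $\tau^2\le\tau M$ entries of the Hessian are then not identically zero, and the claim follows. So assume $\tau\ge M$.

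Cut the program into $L=\lceil\tau/M\rceil\le2\tau/M$ consecutive segments, each with at most $M$ reads from $y$. Let $z$ denote the inputs outside $y$. Let $s_\ell\in\mathbb R^M$ be the register contents after segment $\ell$, with $s_0=0$. Let $u_\ell\in\mathbb R^M$ list the values that segment $\ell$ reads from $y$, padded with zeros. Then $u_\ell$ is a fixed linear function of $y$, and
$$s_\ell=\varphi_\ell(s_{\ell-1},u_\ell,z)$$
for a map $\varphi_\ell$ that is smooth on an open set containing all arguments that occur.

At a given input, define the following arrays.

- $K_\ell$ is the $M\times2M$ Jacobian of $\varphi_\ell$ with respect to $(s_{\ell-1},u_\ell)$.
- $\lambda_L$ is the first unit vector of $\mathbb R^M$, and $\lambda_{\ell-1}$ consists of the first $M$ entries of $K_\ell^\top\lambda_\ell$.
- $H_\ell=\sum_{i=1}^M\lambda_{\ell,i}\nabla^2\varphi_{\ell,i}$ is a $2M\times2M$ matrix, with the Hessians taken with respect to $(s_{\ell-1},u_\ell)$.
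- $P_\ell$ is the Jacobian of $(s_{\ell-1},u_\ell)$ with respect to $y$.

The lower half of $P_\ell$ is constant. Its upper half is $K_{\ell-1}P_{\ell-1}$, or zero when $\ell=1$. So $P_\ell$ is a fixed polynomial function of $K_1,\dots,K_{\ell-1}$.

Because $u_\ell$ is linear in $y$, the chain rule gives
$$\nabla_y^2s_{\ell,i}=P_\ell^\top(\nabla^2\varphi_{\ell,i})P_\ell+\sum_{j=1}^M(K_\ell)_{ij}\,\nabla_y^2s_{\ell-1,j}.$$
Let $Q_\ell=\sum_i\lambda_{\ell,i}\nabla_y^2s_{\ell,i}$. Multiplying by $\lambda_{\ell,i}$ and summing over $i$ yields $Q_\ell=P_\ell^\top H_\ell P_\ell+Q_{\ell-1}$. Since $Q_0=0$ and $Q_L=\nabla_y^2F$,
$$\nabla_y^2F=\sum_{\ell=1}^LP_\ell^\top H_\ell P_\ell.$$
Thus the Hessian is a fixed polynomial function of the entries of the matrices $K_\ell$ and $H_\ell$. There are $6M^2L\le12\tau M$ such entries, and they are smooth functions of the input. A smooth map that factors through $\mathbb R^d$ has a Jacobian of rank at most $d$. $\square$

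*Proof of Theorem 4.* We may assume $N\ge6$.

*Removing the branches.* Walk down from the root, maintaining a nonempty open set $\Omega$ of positive inputs that all reach the current node. The registers are smooth functions on $\Omega$. At a branch, if the tested register vanishes on all of $\Omega$, follow the zero branch. Otherwise restrict $\Omega$ to a nonempty open subset on which the register has a constant nonzero sign, and follow that branch. This yields a program without branches, of length at most $T$, that computes $Z(\mathcal D)$ on a nonempty open set.

*Finding a rarely read group.* Let $n=\lfloor N/6\rfloor$ and $\mu=\binom{3n}{2n}$, and fix $\mathcal D_0\subseteq\mathcal D$ of size $6n$. For $X\subseteq\mathcal D_0$ of size $3n$, let $y_X$ consist of the energies of the $2n$-element subsets of $X$ and of the $2n$-element subsets of $\mathcal D_0\setminus X$. It has $2\mu$ entries.

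If $X$ is uniformly random, then by symmetry each $2n$-element subset of $\mathcal D_0$ appears in $y_X$ with probability $2\mu/\binom{6n}{2n}$. So we can fix an $X$ for which the number of reads from $y_X$ is
$$\tau\le2\mu T\Big/\binom{6n}{2n}.\tag{5}$$

*Counting degrees of freedom.* For $A\subseteq X$ and $B\subseteq\mathcal D_0\setminus X$, both of size $2n$,
$$\frac{\partial^2Z(\mathcal D)}{\partial\mathcal E(A)\,\partial\mathcal E(B)}=Z\big(\mathcal D\setminus(A\cup B)\big).$$
The $\mu^2$ sets $\mathcal D\setminus(A\cup B)$ are distinct and nonempty.

For nonempty $Y$, the function $Z(Y)$ equals $\mathcal E(Y)$ plus a polynomial in the energies of proper subsets of $Y$. With sets ordered by size, the Jacobian of $(Z(Y))_{Y\ne\emptyset}$ with respect to the energies is therefore triangular with unit diagonal. Any $\mu^2$ of its rows are linearly independent. So the map in Fact 9, for $y=y_X$, has a Jacobian of rank at least $\mu^2$.

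Fact 9 now gives $\mu^2\le12\tau M$. With (5), we conclude that
$$TM\ge\frac1{24}\binom{3n}{2n}\binom{6n}{2n}.$$
By Stirling's formula, $\binom{3t}{t}=\binom{3t}{2t}=\Theta\big((27/4)^t/\sqrt t\big)$. Applying this with $t=n$ and $t=2n$ shows that the right side is $\Theta\big((27/4)^{3n}/n\big)=\Theta\big((27/4)^{N/2}/N\big)$. The two stated consequences follow because $\sqrt{27/4}>2.598$. $\square$
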